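\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathsf{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sO}{\tilde{O}}
\newcommand{\tr}{^{\intercal}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Correcting an LU factorization with a single loop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dumas, van der Hoeven, Pernet and Roche showed that $k$ wrong entries in the
LU factors of an invertible $n\times n$ matrix with generic rank profile, over
any field, can be corrected in time
$\sO(t+\min\{kn,k^{\omega-2}n^{4-\omega}\})$, except with an arbitrarily small
constant probability. Here $t$ counts the nonzero entries of the input.
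We give a simpler proof of their theorem, with the same dependence on the
failure probability. It replaces their recursive elimination and their
error-correcting triangular solver by one loop over a window of unfinished
pivots. The analysis amounts to counting the rounds of this loop.
\end{abstract}

\section{Introduction}

A result with a few wrong entries can often be repaired for much less than it
costs to recompute. In linear algebra, this line of work starts from
Freivalds' test~\cite{Freivalds}, which detects a wrong matrix product by
applying it to a random vector. Three later developments concern us here.

\paragraph{Checksums}
If linear combinations of the rows of a matrix are appended to it, then
Gaussian elimination turns them into the same combinations of the rows of the
lower factor. This is the basis of algorithm-based fault
tolerance~\cite{HuangAbraham,LukPark}.

\paragraph{Matrix products}
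The errors in a product form a sparse matrix, which can be recovered from few
linear measurements by hashing~\cite{Pagh,GLLPT} or by sparse
interpolation~\cite{Roche}. Bennett, Gajulapalli, Golovnev and
Warton~\cite{BGGW} compute a sparse product by guessing and checking its columns
at doubling sparsities. Graia~\cite{Graia} reaches the same exponent
deterministically.

\paragraph{Factorizations}
An LU factorization has the additional difficulty that each column depends on
the previous ones, while fast matrix multiplication needs many columns at once.
Dumas, van der Hoeven, Pernet and Roche~\cite{DHPR} overcome it with a recursive
Crout elimination that calls an error-correcting triangular solver. We know of
no other proof of their bound. We obtain the same bound from a different
algorithm.

\subsection{Setting}

Let $A$ be an invertible $n\times n$ matrix over a field $\F$, with generic rank
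profile (GRP): all its leading principal minors are nonzero. Then $A=LU$ for a
unique unit lower triangular $L$ and upper triangular $U$. We receive $A$, a
unit lower triangular candidate $\cL$ and an upper triangular candidate $\cU$,
and we must find $L$ and $U$. Writing $\#M$ for the number of nonzero entries
of $M$, put
\[
 t=\#A+\#\cL+\#\cU\ge n,\qquad k=\#(L-\cL)+\#(U-\cU)\le n^2 .
\]
The errors are arbitrary, and $k$ is not given. Note that
$\#A+\#L+\#U\le t+k$.

Field operations, index operations and random draws of field elements have unit
cost. Sparse matrices are kept in search trees, both by rows and by columns.
The algorithm is Monte Carlo: with probability at least $1-\varepsilon$, it
returns the right answer within the stated time. This convention is explicit
in~\cite[Theorem~7.1]{Roche}, and the time analysis in~\cite{DHPR} also assumes
that the random checks succeed.

\subsection{Outline and main result}

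\emph{Notation.}
We write $[n]=\{1,\dots,n\}$, and $M_{IJ}$ for the submatrix with rows $I$ and
columns $J$, both in increasing order; a star stands for all indices. The
notation $\sO$ hides powers of $\log n$. The exponent $2\le\omega\le3$ is such
that $m\times m$ matrices can be multiplied in time $O(m^\omega)$.
\medskip

\emph{Standard tools.}
We use two groups of classical deterministic algorithms without proof.
\begin{itemize}
\item[(M)] In time $\sO(m^\omega)$, one can compute the LU factorization of an
invertible $m\times m$ matrix with GRP, or the inverse of an invertible
$m\times m$ triangular matrix~\cite{BunchHopcroft}.
\item[(P)] In time $\sO(m)$, one can multiply polynomials of degree at most $m$,
evaluate such a polynomial at $m$ points, or divide power series modulo $z^m$.
In the same time, given $f \bmod z^{2m}$, one can find in lowest terms a
\emph{Pad\'e approximant} $P/Q\equiv f \pmod{z^{2m}}$ with $\deg P<m$,
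$\deg Q\le m$ and $Q(0)=1$, or detect that none exists. See~\cite{BGY}
and~\cite[\S5.9 and Chapters 8--11]{MCA}.
\end{itemize}

\emph{LU factorization.}
Theorem~\ref{thm:main} recovers $L$ and $U$ in time
\[
 \sO\Bigl((t+k)\bigl(1+\log_{\#\F}\tfrac1\varepsilon\bigr)
   +\min\{kn,\;k^{\omega-2}n^{4-\omega}\}\Bigr),
\]
which is the guarantee of~\cite[Theorem~3]{DHPR}. The idea is that pivots need
not be finished in order. We keep a window of the first $s$ unfinished indices.
One round, of cost $\sO(ns^{\omega-1})$, gives every index $j$ in the window
$2s$ more Reed--Solomon syndromes of column $j$ of $L$ and of row $j$ of $U$.
Once these two vectors are decoded, $j$ leaves and a new index takes its place.
An index with $e$ errors stays for $O(1+e/s)$ rounds and does not hold up the
others. Hence there are $O(n/s+k/s^2)$ rounds, and for $k\ge n$ we take
$s\approx k/n$. For $k<n$ we take $s=1$.
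\medskip

\emph{Comparison with the original proof.}
The proof in~\cite{DHPR} first establishes the recursive elimination. It then
analyzes the triangular solver, which maintains an estimate of the number of
errors, multiplies matrices of varying shapes, and relies on the batched sparse
interpolation of~\cite{Roche}. Finally, it sums the costs over the recursion
tree with H\"older's inequality. None of these stages is needed below.

We keep from~\cite{Roche,DHPR} the combination of Vandermonde measurements with
Freivalds' test. We keep from~\cite{DHPR} the delayed updates and the
restriction of a triangular system to its unresolved columns. Decoding is
attempted at doubling sparsities, as in~\cite{BGGW}. Sending redundancy until
the receiver can decode is familiar from fountain codes~\cite{BLMR} and set
reconciliation~\cite{MTZ}, and the rounds are counted by Graham's
list-scheduling argument~\cite{Graham}. What we believe to be new is the
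elimination scheme, in which pivots share one stream of syndromes and finish
out of order.

\section{Syndromes and fingerprints}\label{sec:tools}

We may assume that $\#\F>n$. Otherwise we pass, as in~\cite{DHPR}, to an
extension of degree $O(\log n)$, which leaves $L$ and $U$ unchanged and costs a
polylogarithmic factor.\footnote{Take quadratic extensions until the field has
more than $n$ elements. On a finite field, $u\mapsto u^2+u$ vanishes twice, so
it misses some value $c$, and then $z^2+z-c$ is irreducible. Tabulating the map
finds $c$ in time $\sO(n)$.}
Fix distinct nonzero $\alpha_1,\dots,\alpha_n\in\F$. For $r\ge0$, the $r$th
\emph{syndrome} of a row or column vector $x\in\F^n$ is $\sum_i\alpha_i^rx_i$.
The next lemma is classical Reed--Solomon decoding, or Prony's method. We will
use the fact that \emph{any} run of consecutive syndromes is good enough.

\begin{lemma}\label{lem:rs}
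Let $x,y\in\F^n$, and let $R,r=O(n^2)$ and $\sigma=O(n)$ be nonnegative
integers.
\begin{itemize}
\item[(a)] Given $x$, its first $R$ syndromes can be produced on demand in total
time $\sO(\#x+R)$, without knowing $R$ in advance.
\item[(b)] Given $y$, $r$ and the syndromes $r,\dots,r+2\sigma-1$ of $x$, one
can compute deterministically, in time $\sO(n)$, a \emph{guess} $x'$ with
$\#(x'-y)\le\sigma$, such that $x'=x$ whenever $\#(x-y)\le\sigma$.
For $\sigma=0$ the guess is $y$, at no cost.
\end{itemize}
\end{lemma}

\begin{proof}
The syndromes of $x$ are the coefficients of the power series
\[
 f=\sum_{i:\,x_i\ne0}\frac{x_i}{1-\alpha_iz}.
\]
For (a), add the fractions along a balanced binary tree and expand the quotient.
When more coefficients are requested, expand again, rounding the required
precision up to a power of two.

For (b), scaling coordinate $i$ by $\alpha_i^r$ reduces to $r=0$, and
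subtracting the syndromes of $y$ reduces to $y=0$. Compute the Pad\'e
approximant $P/Q$ of $f\bmod z^{2\sigma}$, and return $0$ if there is none.
Evaluate $P$, $Q$ and $Q'$ at all the points $1/\alpha_i$. Put
$x'_i=-\alpha_iP(1/\alpha_i)/Q'(1/\alpha_i)$ if $1/\alpha_i$ is a simple root of
$Q$, and $x_i'=0$ otherwise. Then $\#x'\le\sigma$. The approximant is unique,
since cross-multiplying two of them gives a difference of degree less than
$2\sigma$ that is divisible by $z^{2\sigma}$. If $\#x\le\sigma$, then $f$ itself
meets the degree bounds. Thus $P/Q=f$, and comparing residues gives $x'=x$.
\end{proof}

To check a guess, we use a matrix $W\in\F^{\lambda\times n}$ whose entries are
independent and uniform in a subset of $\F$ of size $q\ge2$. The
\emph{fingerprint} of a column $x$ is $Wx$, and that of a row $x$ is $xW\tr$.
Two fixed distinct vectors have the same fingerprint with probability at most
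$q^{-\lambda}$. Indeed, choose a coordinate where they differ. Once the other
entries of a row of $W$ are fixed, at most one value of the entry at this
coordinate makes that row agree on both vectors.

\section{Block iterative algorithm}

\subsection{Elimination on a window}

Let $D\subseteq[n]$ be the set of \emph{finished} indices, those $j$ for which
$L_{*j}$ and $U_{j*}$ are known. It need not be an interval. A \emph{window} is
an initial segment $K$ of $[n]\setminus D$. An index $i\notin D\cup K$ exceeds
every element of $K$, so $U_{iK}=0$ and $L_{Ki}=0$. Therefore
\[
 A_{*K}=L_{*D}U_{DK}+L_{*K}U_{KK},\qquad
 A_{K*}=L_{KD}U_{D*}+L_{KK}U_{K*}.
\]
We use these identities in three ways. First,
\begin{equation}\label{eq:block}
 L_{KK}U_{KK}=A_{KK}-L_{KD}U_{DK}.
\end{equation}
Here $L_{KK}$ is unit lower triangular and $U_{KK}$ is invertible upper
triangular. So the right-hand side, which we can compute, is invertible with
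GRP, and factoring it yields $L_{KK}$ and $U_{KK}$.

Second, for any matrix $V$ with $n$ columns,
\begin{equation}\label{eq:syn}
\begin{aligned}
 VL_{*K}&=\bigl(VA_{*K}-(VL_{*D})\,U_{DK}\bigr)\,U_{KK}^{-1},\\
 U_{K*}V\tr&=L_{KK}^{-1}\bigl(A_{K*}V\tr-L_{KD}\,(U_{D*}V\tr)\bigr).
\end{aligned}
\end{equation}
If the rows of $V$ are $(\alpha_1^\rho,\dots,\alpha_n^\rho)$ for
$r\le\rho<r+2s$, this gives $2s$ syndromes of each unknown vector in the window
from the same syndromes of known vectors.

Third, the identities~\eqref{eq:syn} with $[j-1]$, $\{j\}$, $W$ in place of $D$,
$K$, $V$ read
\begin{equation}\label{eq:fp}
\begin{aligned}
 WL_{*j}&=\Bigl(WA_{*j}-\sum\nolimits_{i<j}(WL_{*i})\,U_{ij}\Bigr)\big/U_{jj},\\
 U_{j*}W\tr&=A_{j*}W\tr-\sum\nolimits_{i<j}L_{ji}\,(U_{i*}W\tr).
\end{aligned}
\end{equation}
For $j\in K$, every $i\le j$ lies in $D\cup K$, so the scalars $U_{ij}$ and
$L_{ji}$ are known after~\eqref{eq:block}. Hence~\eqref{eq:fp} gives the
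fingerprints of $L_{*j}$ and $U_{j*}$ from those of the smaller indices, whether
these are finished or not.

\subsection{Error correction with a fixed window size}

Algorithm~\ref{alg:window} applies these formulas. A \emph{round} is one
iteration of its main loop. The \emph{age} of an index in the window is the
number of earlier rounds in which it belonged to the window.

\begin{algorithm}[ht]
\caption{\texttt{WindowEC}$(A,\cL,\cU,s,W)$}\label{alg:window}
\begin{algorithmic}[1]
\State $D\gets\emptyset$;\quad $r\gets0$
\While{$D\ne[n]$}
  \State $K\gets$ the $s$ smallest indices outside $D$, or all of them if fewer
  remain
  \State\label{st:block} Compute $L_{KK}$ and $U_{KK}$ by~\eqref{eq:block}
  \State\label{st:fp} Compute the fingerprints~\eqref{eq:fp} for each $j\in K$
  of age $0$, in increasing order
  \For{each $j\in K$ whose age $a$ is in $\{0,1,2,4,8,\dots\}$}
    \State\label{st:guess} Guess $L_{*j},U_{j*}$ from $\cL_{*j},\cU_{j*}$ by
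    Lemma~\ref{lem:rs}(b), with $\sigma=as$
    \State\label{st:test} If both fingerprints match, store the guesses and move
    $j$ from $K$ to $D$
  \EndFor
  \If{$K\ne\emptyset$}
    \State\label{st:syn} Compute syndromes $r,\dots,r+2s-1$ of $L_{*j},U_{j*}$
    for all $j\in K$ by~\eqref{eq:syn}
    \State $r\gets r+2s$
  \EndIf
\EndWhile
\State\Return the stored columns of $L$ and rows of $U$
\end{algorithmic}
\end{algorithm}

After step~\ref{st:test}, the set $K$ is still a window for $D$. The matrices
$L_{KK}$ and $U_{KK}$ needed in step~\ref{st:syn} are submatrices of those found
in step~\ref{st:block}.

\begin{theorem}\label{thm:window}
Let $A$ be invertible with GRP, and let $1\le s\le n$. With probability at least
$1-kq^{-\lambda}$ over the choice of $W$, Algorithm~\ref{alg:window} returns $L$
and $U$ in time
\[
 \sO\bigl(\lambda(t+k)+n^2s^{\omega-2}+kns^{\omega-3}\bigr).
\]
For $s=1$ the bound improves to $\sO(\lambda(t+k)+kn)$.
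\end{theorem}

\begin{proof}
Let $k_j\le2n$ be the total number of errors in $\cL_{*j}$ and $\cU_{j*}$, so
that $\sum_jk_j=k$. Consider the \emph{ideal run}, in which step~\ref{st:test}
accepts exactly when both guesses are right. In this run,
steps~\ref{st:block}, \ref{st:fp} and~\ref{st:syn} compute true values, and the
guesses do not depend on $W$.

\emph{Correctness.}
An index stays in the window until it is finished. At age $a$ it has therefore
collected $2as$ consecutive syndromes of its column and of its row. By
Lemma~\ref{lem:rs}(b),
\begin{equation}\label{eq:wrong}
 \text{a guess for $j$ at age $a$ can be wrong only if } as<k_j .
\end{equation}
So the ideal run terminates with $L$ and $U$, after at most $\sum_jk_j=k$
rejections. The actual run coincides with it unless one of the rejected pairs of
guesses has the right fingerprints. This has probability at most
$kq^{-\lambda}$. From now on we assume that the two runs coincide.

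\emph{Number of rounds.}
By~\eqref{eq:wrong}, index $j$ is finished at an age of at most
$\max\{1,2k_j/s\}$. In particular $\sigma\le4n$ throughout, and $j$ takes part
in at most $2+2k_j/s$ rounds. Summing over $j$, at most $(2n+2k/s)/s$ rounds
start with $s$ indices in the window. Once a round starts with fewer, the window
holds every unfinished index, and at most $2+4n/s$ rounds remain. The number of
rounds is thus
\begin{equation}\label{eq:rounds}
 O(n/s+k/s^2),
\end{equation}
and $r$ remains $O(n^2)$.

\emph{Cost.}
Step~\ref{st:fp} treats each index once. Skipping zero terms, it costs
$O(\lambda(\#A+\#L+\#U))$ field operations overall. Each index $j$ has
$O(\log n)$ guesses. Each guess differs from its candidate in at most $k_j$
entries, because either it is right or $\sigma<k_j$. So all fingerprints and
tests together cost $\sO(\lambda(t+k))$.

Step~\ref{st:syn} reads syndromes of rows and columns of $A$, of finished
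columns of $L$, and of finished rows of $U$. These are at most $4n$ vectors,
with $O(t+k)$ nonzero entries in all. By Lemma~\ref{lem:rs}(a), supplying their
syndromes costs $\sO(t+k)$ in total, plus $\sO(ns)$ for each execution of
step~\ref{st:syn}.

The rest of a round consists of at most $2s$ decodings of cost $\sO(n)$, of
$O(1)$ factorizations and inversions of size at most $s$, and of $O(1)$ matrix
products with outer dimensions at most $2s$ and inner dimension at most $n$.
Each product splits into $O(n/s)$ products of $s\times s$ matrices. A round
therefore costs $\sO(ns^{\omega-1})$, and multiplying by~\eqref{eq:rounds} gives
the first bound.

Finally let $s=1$. If $k_j=0$, then $j$ takes a single round. In this round,
step~\ref{st:block} is a sparse dot product of $L_{jD}$ and $U_{Dj}$, the guesses
are the candidates themselves, and step~\ref{st:syn} is skipped. Apart from
fingerprints, all such rounds together cost $\sO(t+k)$. There are at most
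$\sum_{j:\,k_j>0}(2+2k_j)\le4k$ other rounds, each of cost $\sO(n)$.
\end{proof}

\subsection{Correcting an unknown number of errors}

The best window size depends on $k$, so we try all powers of two at once.

\begin{theorem}[{\cite[Theorem~3]{DHPR}}]\label{thm:main}
Let $A\in\F^{n\times n}$ be invertible with GRP, let $\cL$ be unit lower
triangular and $\cU$ upper triangular, and let $0<\varepsilon<1$. Let
$t=\#A+\#\cL+\#\cU$, and suppose that $\cL$ and $\cU$ differ from the LU factors
of $A$ in $k$ entries. There is a randomized algorithm which, given $A$, $\cL$,
$\cU$ and $\varepsilon$, returns these factors within time
\[
 \sO\Bigl((t+k)\bigl(1+\log_{\#\F}\tfrac1\varepsilon\bigr)
   +\min\{kn,\;k^{\omega-2}n^{4-\omega}\}\Bigr)
\]
with probability at least $1-\varepsilon$. For infinite $\F$, the logarithm is
read as $0$.
\end{theorem}

\begin{proof}
Draw the entries of $W$ from all of $\F$ if it is finite, and from a subset of
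size $q\ge n^3/\varepsilon$ otherwise. Take
\[
 \lambda=\lceil\log_q(n^3/\varepsilon)\rceil
 =O\bigl(1+\log_{\#\F}\tfrac1\varepsilon\bigr).
\]
Run Algorithm~\ref{alg:window} for all $s=1,2,4,\dots$ up to $n$, interleaving
the runs one operation at a time, and return the first answer. There are
$\lfloor\log_2n\rfloor+1\le n$ runs. The conclusion of Theorem~\ref{thm:window}
holds for all of them, except with probability at most
$nkq^{-\lambda}\le\varepsilon$. In that case the answer is right, and the time
is $O(\log n)$ times that of the fastest run.

If $k\le n$, the minimum in the statement is $kn$, and the run with $s=1$ meets
the bound. If $n<k\le n^2$, the minimum is $k^{\omega-2}n^{4-\omega}$, and some
run has $k/(2n)<s\le k/n$. For this run, both $n^2s^{\omega-2}$ and
$kns^{\omega-3}$ are $O(k^{\omega-2}n^{4-\omega})$.
\end{proof}

\begin{remark}
If an upper bound on $k$ is supplied, one value of $s$ is enough, and a time-out
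makes the running time hold for every $W$, with that upper bound in place
of~$k$.
\end{remark}

\section{Conclusion}

When pivots may finish out of order, the positions of the errors affect how long
each index stays in the window, but not the bound on the cost of a round. This
is why one block size and one count of rounds suffice.

Two questions raised in~\cite{DHPR} are not addressed by this argument:
\begin{itemize}
\item correcting a factorization with pivoting, when the permutations may also
be wrong;
\item correcting the solution of a general linear system without any auxiliary
data.
\end{itemize}

\end{document}
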